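# Stable compressed sensing of sparse tensors of any order at the dimension-counting limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mode-wise compressed sensing measures a tensor by applying one small matrix along each mode. It is economical in memory and time, but its guarantees under noise have required either a poor compression ratio or a very special support. A dimension count shows what could be hoped for: no fiber, no slice, and not the tensor as a whole can hold more unknowns than it receives measurements. We prove that, up to polylogarithmic factors, this necessary condition is sufficient for stable recovery in the Frobenius norm, for tensors of every fixed order. One set of matrices serves all such tensors and tolerates adversarial noise, and the same matrix may be used in every mode. The main step is a deterministic inequality of Kashin–Garnaev–Gluskin type for Kronecker products. We also give a geometrically convergent reconstruction procedure whose rounds take time nearly linear in the size of the tensor. The matrices are specially designed, and the logarithmic factors are large.

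## 1 Introduction

Compressed sensing recovers a vector $x\in\mathbb R^N$ with $k$ significant entries from $y=Ux+e$, where $U$ has $O(k\ln(eN/k))$ rows. For a suitable $U$ with unit columns, $\ell_1$ minimization returns $\hat x$ with

$$\|x-\hat x\|_2\le C\frac{\|x_{S^c}\|_1}{\sqrt k}+C\varepsilon \tag{1}$$

for all $x$, all $\|e\|_2\le\varepsilon$ and all $|S|\le k$ [2].

We seek the counterpart of Eq. (1) for a tensor $\mathcal X\in\mathbb R^{N_1\times\cdots\times N_d}$, with $N=N_1\cdots N_d$ entries, observed through

$$\mathcal Y=\Phi\mathcal X+\mathcal E,\qquad \Phi\mathcal X:=\mathcal X\times_1U_1\times\cdots\times_dU_d,\qquad U_i\in\mathbb R^{m_i\times N_i}. \tag{2}$$

This is the Kronecker model of [3]. Friedland, Li, Schonfeld and Bernal [1] recover a $k$-sparse tensor quickly by treating one mode at a time. They need $m_i\gtrsim k\ln(N_i/k)$ in every mode, hence more than $k^d$ measurements, and they identify this as the main drawback of their methods. Some such loss is unavoidable if all the nonzero entries may lie in one fiber. The question is then which supports can be recovered stably with given $m_1,\dots,m_d$, and how fast.

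For $I\subseteq[d]$, an *$I$-slice* is a set of positions obtained by fixing the indices outside $I$. Write $k_I=\prod_{i\in I}k_i$. Call a set $S$ of positions *$(k_1,\dots,k_d)$-distributed* if

$$|S\cap T|\le k_I\quad\text{for every } I\ne\emptyset \text{ and every $I$-slice } T. \tag{3}$$

Even when $S$ is known, tensors supported on $S$ can be recovered only if $S$ is $(m_1,\dots,m_d)$-distributed. After taking logarithms, these are the inequalities of Slepian and Wolf [4].

Our main result, Theorem 3, shows that there is essentially no other obstruction. Put

$$\|\mathcal X\|_{[I]}:=\Big(\sum_{I\text{-slices }T}\|\mathcal X_T\|_1^2\Big)^{1/2}.$$

For fixed $d$ there are matrices $U_i$ with unit columns and $m_i\le k_i\,\mathrm{polylog}\,N$ rows such that $r$ rounds of $N\,\mathrm{polylog}\,N$ operations produce $\hat{\mathcal X}$ with

$$\|\mathcal X-\hat{\mathcal X}\|_F\le C_d\sum_{I\ne\emptyset}\frac{\|\mathcal X_{S^c}\|_{[I]}}{\sqrt{k_I}}+(\mathrm{polylog}\,N)\,\|\mathcal E\|_F+2^{-r}\|\mathcal X\|_F. \tag{4}$$

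This holds simultaneously for all $\mathcal X$, all $\mathcal E$ and all $S$ satisfying Eq. (3). Up to logarithmic factors, the number of measurements that [1] spends on $k$ nonzero entries therefore suffices for $k^d$ distributed ones.

The closest earlier results are the following.

- Roth et al. [5] prove a restricted isometry property (RIP) for Kronecker products on hierarchically sparse tensors. Such tensors satisfy Eq. (3), but they use only $k_1$ values of the first index. This excludes, for example, permutation matrices, unless one mode is left uncompressed.
- Dasarathy et al. [6] recover a fixed matrix with sparse rows and columns, with high probability and with an $\ell_1$ error bound. They leave measurement noise and higher orders for future work.
- Exact analogues over large finite fields hold in every order when $m_i$ is proportional to $N_i$ [7, 8]. The norm estimates of [8] concern one support at a time, and the passage to all supports is algebraic.

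The usual route to Eq. (1) is a union bound over supports. It is not available here for $d\ge3$, since the number of nonzero entries can far exceed the total size of the $U_i$. We instead isolate a property of a single matrix that implies Eq. (4) deterministically.

Several ingredients are borrowed. Hashing at many scales with an inner matrix appears in [10, 11]. The sorting argument in the Appendix follows [12], and Lemma 3 is a weighted relative of the Slepian–Wolf coding of Bauwens and Zimand [13]. The coefficients in Eq. (7) are those of Smolyak's combination technique [14]. The reconstruction adapts greedy covering [15] and model-based thresholding [16]. The central new step is Lemma 5, which combines the scales over the Slepian–Wolf region of a single entry so that interference is controlled in all slices at once.

We describe the matrices and the case $d=2$ first, and then give the proofs for arbitrary $d$.

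## 2 Compressed Sensing of Matrices

### 2.1 Vector and Matrix Notation

We write $[n]=\{1,\dots,n\}$, and $e_r$ for the $r$-th coordinate vector. The restriction $x_S$ agrees with $x$ on $S$ and is zero elsewhere. For matrices and tensors, $\|\cdot\|_1$ and $\|\cdot\|_F$ are the entrywise $\ell_1$ and $\ell_2$ norms. If $w$ is a vector and $S$ is a set of its indices, then $w(S)=\sum_{j\in S}w(j)$. Constants $C_d$ depend only on $d$ and may change from line to line. The notation $\mathrm{polylog}\,N$ means at most $C_d(\log_2 2N)^{C_d}$.

### 2.2 Graded Measurement Matrices

The *bucket* of $j$ under a map $h$ is $h^{-1}(h(j))$.

**Definition 1 (Isolating Family).** Maps $h_1,\dots,h_D$ on $[n]$ are *$(t,\eta)$-isolating* if the following holds for every probability vector $w$ on $[n]$. When $j\sim w$ and the *seed* $a\in[D]$ is uniform and independent of $j$, the bucket of $j$ under $h_a$ has weight at most $2\max\{w(j),1/t\}$ with probability at least $1-\eta$.

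**Definition 2 (Graded Matrix).** Let $\rho\ge2$ and $\sigma\ge0$ be integers, and let $s=\rho^\sigma$. A matrix is *$(s,\eta)$-graded* if it equals $((\sigma+1)D)^{-1/2}$ times a vertical stack of blocks $U^{\beta,a}$, for $0\le\beta\le\sigma$ and $a\in[D]$, with the following properties.

1. Column $j$ of $U^{\beta,a}$ is $e_{h_{\beta,a}(j)}\otimes v_j^{\beta,a}$, where $v_j^{\beta,a}$ is a unit vector.
2. For each *level* $\beta$, the family $(h_{\beta,a})_a$ is $(s\rho^{-\beta},\eta)$-isolating.
3. If $j\ne j'$ share a bucket of $h_{\beta,a}$, then $|\langle v_j^{\beta,a},v_{j'}^{\beta,a}\rangle|\le\rho^{-\beta/2}$.

A graded matrix has unit columns. Its low levels separate many indices, while its high levels strongly damp the indices that they fail to separate.

**Lemma 1.** *Let $0<\eta<1$ and $D\ge18\eta^{-1}\ln 2n$. There is an $(s,\eta)$-graded matrix with $n$ columns, $D$ seeds and $O((\sigma+1)Ds\eta^{-1}\ln2n)$ rows. A block with $m'$ rows, or its transpose, can be applied in $O(n\ln 2n+m')$ operations.*

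See the Appendix for the proof.

### 2.3 Recovery of a Matrix Entry

This subsection is motivation and is not used in the proofs.

The RIP of the factors, which is the hypothesis of the noisy matrix theorems in [1], cannot imply Eq. (4). Let $U_1,U_2$ be the two halves of a random orthogonal $n\times n$ matrix, multiplied by $\sqrt2$. With high probability both have the RIP of order proportional to $n$, and yet $U_1I_nU_2^T=0$. Sparse expander matrices, on the other hand, can be unstable in the Euclidean norm already for vectors [17].

Now let $U_1,U_2$ be graded, fix the seeds, and ignore noise. Correlating the block of $\mathcal Y$ at levels $(\beta_1,\beta_2)$ with the column belonging to a position $p$ gives

$$g(\beta_1,\beta_2)=x_p+u_1(\beta_1)+u_2(\beta_2)+u_{12}(\beta_1,\beta_2).$$

The three error terms come from the column of $p$, the row of $p$, and the rest of the matrix. They carry the damping factors $\rho^{-\beta_1/2}$, $\rho^{-\beta_2/2}$ and $\rho^{-(\beta_1+\beta_2)/2}$.

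Separating $p$ from the other large entries imposes a constraint such as $\beta_1+\beta_2\le\ell$, so no single block damps all three terms fully. However,

$$\sum_{\beta_1+\beta_2=\ell}g-\sum_{\beta_1+\beta_2=\ell-1}g=x_p+u_1(\ell)+u_2(\ell)+\sum_{\beta_1+\beta_2\in\{\ell-1,\ell\}}\pm u_{12},$$

and every error term on the right has a damping factor of at most $\rho^{-(\ell-1)/2}$. For tensors, we replace the triangle $\beta_1+\beta_2\le\ell$ by a polytope adapted to $p$.

## 3 Compressed Sensing of Tensors

### 3.1 Slices and Cells

Let $\Omega=[N_1]\times\cdots\times[N_d]$, and let $T_I(p)$ be the $I$-slice through $p\in\Omega$. Thus $T_\emptyset(p)=\{p\}$ and $T_{[d]}(p)=\Omega$.

**Lemma 2.** *For every tensor $\mathcal Z$ and positive numbers $b_I$, $I\ne\emptyset$, there is a set $S$ with at most $b_I$ points in each $I$-slice such that $\|\mathcal Z_{S^c}\|_F\le\sum_{I\ne\emptyset}\|\mathcal Z\|_{[I]}/\sqrt{b_I}$.*

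*Proof.* Let $S$ consist of those $p$ with $|z_p|>\|\mathcal Z_{T_I(p)}\|_1/b_I$ for all $I\neq\emptyset$. The bound on the number of points is immediate. If $p\notin S$, then $z_p^2\le\sum_I|z_p|\,\|\mathcal Z_{T_I(p)}\|_1/b_I$. Summing over $p$ gives $\|\mathcal Z_{S^c}\|_F^2\le\sum_I\|\mathcal Z\|_{[I]}^2/b_I$. ∎

Through Section 3.4, each $U_i$ is $(s_i,\eta)$-graded with common $\rho$ and $D$, where $s_i=\rho^{\sigma_i}$ and

$$\Lambda:=\prod_{i=1}^d(\sigma_i+1),\qquad \eta\le\frac{2^{-d-2}}{\Lambda},\qquad A:=4^{d+1}. \tag{5}$$

No independence between the $U_i$ is assumed. We write $s_I=\prod_{i\in I}s_i$. A set is *thin* if it has at most $s_I/A$ points in each $I$-slice, for all $I\ne\emptyset$.

Levels and seeds are now vectors $\beta\in\prod_i\{0,\dots,\sigma_i\}$ and $a\in[D]^d$. The map $\Phi$ is $(\Lambda D^d)^{-1/2}$ times the stack of the blocks $\Phi^{\beta,a}=\bigotimes_iU_i^{\beta_i,a_i}$. After rescaling, Eq. (2) becomes

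$$\mathcal Y^{\beta,a}=\Phi^{\beta,a}\mathcal X+\mathcal E^{\beta,a},\qquad \sum_{\beta,a}\|\mathcal E^{\beta,a}\|_F^2=\Lambda D^d\|\mathcal E\|_F^2. \tag{6}$$

**Definition 3 (Cell).** The *cell* $B^{\beta,a}(p)\subseteq\Omega$ is the product over $i$ of the buckets of $p_i$ in $U_i^{\beta_i,a_i}$.

Each cell has its own set of rows in $\Phi^{\beta,a}$. The column $\phi_p^{\beta,a}$ is a unit vector supported on the rows of the cell of $p$.

**Lemma 3.** *Let $w$ be a probability vector on $\Omega$ and fix $\beta$. Draw $p\sim w$ and, independently, a uniform seed $a$. With probability at least $1-2^d\eta$,*

$$w(B^{\beta,a}(p))\le2^d\max_{K\subseteq[d]}\frac{\rho^{\beta(K)}}{s_K}\,w(T_K(p)).$$

*Proof.* For $0\le r\le d$ and $K\subseteq\{r+1,\dots,d\}$, let $G_{r,K}$ be the set of $q$ such that $q_i$ shares a bucket with $p_i$ for $i\le r$, and $q_i=p_i$ for $i>r$, $i\notin K$. Then $G_{0,K}=T_K(p)$ and $G_{d,\emptyset}=B^{\beta,a}(p)$.

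Let $r\ge1$. Condition on $a_1,\dots,a_{r-1}$ and on the set $G=G_{r-1,K\cup\{r\}}$. For fixed seeds, the possible sets $G$ partition $\Omega$. Hence $p_r$ has the law $j\mapsto w(G\cap\{q_r=j\})/w(G)$, and $a_r$ is still uniform and independent of $p_r$. By Definition 1,

$$w(G_{r,K})\le2\max\Big\{w(G_{r-1,K}),\ \frac{\rho^{\beta_r}}{s_r}\,w(G_{r-1,K\cup\{r\}})\Big\}$$

except with probability $\eta$. There are $2^d-1$ pairs $(r,K)$ with $r\ge1$. When all these inequalities hold, substituting them for $r=d,\dots,1$ proves the claim. ∎

### 3.2 Recovery of a Tensor Entry

**Definition 4 (Profile).** A *profile* is a set

$$P=\{\beta\in\mathbb Z_{\ge0}^d:\ \beta(K)\le\ell_K\text{ for all }K\subseteq[d]\},$$

where the $\ell_K$ are integers with $0\le\ell_K\le\sigma(K)$.

There are at most $\Lambda^{2^d}$ profiles. Each contains $0$, consists of level vectors, and is closed under decreasing coordinates. For $J\subseteq[d]$ and $\gamma\in\mathbb Z_{\ge0}^d$ supported in $J$, set

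$$c^J_\gamma=\sum_{K\subseteq J}(-1)^{|K|}\,\mathbf 1_P(\gamma+\mathbf 1_K). \tag{7}$$

Put $c^J_\gamma=0$ for other $\gamma$, and $c_\beta=c^{[d]}_\beta$. Then $|c^J_\gamma|\le2^d$, and $c^J_\gamma=0$ unless $\gamma\in P$.

Let $\beta_J$ denote $\beta$ with its coordinates outside $J$ replaced by zero. Summing Eq. (7) over one coordinate $i\in J$ telescopes to $c^{J\setminus\{i\}}$. Consequently,

$$\sum_{\beta:\ \beta_J=\gamma}c_\beta=c^J_\gamma,\qquad \sum_\beta c_\beta=1. \tag{8}$$

Each profile and seed give an estimate of $x_p$ that can be computed from $\mathcal Y$:

$$g_{P,a}(p):=\sum_\beta c_\beta\,\langle\mathcal Y^{\beta,a},\phi_p^{\beta,a}\rangle.$$

We bound its error by auxiliary variables, which the decoder will later have to guess.

**Definition 5 (Budget).** A *budget* $M$ consists of the following nonnegative variables, for every $(\beta,a)$.

- *Type $0$:* one variable for each cell. Each such variable forms a *group* by itself.
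- *Type $I\neq\emptyset$:* one variable for each nonempty intersection of a cell with an $I$-slice. The variables with the same $\beta,a,I$ and the same slice form a group.

We write $M_0^{\beta,a}(p)$ and $M_I^{\beta,a}(p)$ for the variables whose sets contain $p$. Let $\tau_G$ be the sum of the variables in a group $G$. For each of the $2^d$ types $\iota$, define

$$\psi_\iota(M)=\Big(\frac1{\Lambda D^d}\sum_{G\text{ of type }\iota}\tau_G^2\Big)^{1/2}.$$

The *radius* at $p$ is

$$R_{P,a}(p;M)=\sum_\beta|c_\beta|\,M_0^{\beta,a}(p)+\sum_{J\ne\emptyset}\sum_\gamma|c^J_\gamma|\,\rho^{-\gamma(J)/2}\min_{I\supseteq J}\sqrt{s_I}\,M_I^{\gamma,a}(p). \tag{9}$$

It is nondecreasing in $M$, and $R(p;M)+R(p;M')\le R(p;M+M')$.

**Lemma 4.** *For all $\mathcal X$ and $\mathcal E$ there is a budget $M^*$ such that*

$$\psi_0(M^*)\le\|\mathcal E\|_F,\qquad\psi_I(M^*)=\|\mathcal X\|_{[I]}/\sqrt{s_I},$$

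*and $|x_p-g_{P,a}(p)|\le R_{P,a}(p;M^*)$ for all $p,P,a$.*

*Proof.* Give a variable of type $0$ the Euclidean norm of $\mathcal E^{\beta,a}$ on the rows of its cell. Give the variable of type $I$ belonging to $B\cap T$ the value $\|\mathcal X_{B\cap T}\|_1/\sqrt{s_I}$. The statements about $\psi$ follow from Eq. (6) and from the fact that the cells partition each slice.

Sort the positions $q\ne p$ by the set $J$ of modes in which they differ from $p$. This gives

$$\langle\mathcal Y^{\beta,a},\phi_p^{\beta,a}\rangle=x_p+\sum_{J\ne\emptyset}u_J(\beta)+\langle\mathcal E^{\beta,a},\phi_p^{\beta,a}\rangle,$$

where $u_J(\beta)$ is the sum of $x_q\langle\phi_q^{\beta,a},\phi_p^{\beta,a}\rangle$ over the positions in class $J$. The last term is at most $M_0^{*\beta,a}(p)$ in absolute value.

The inner product $\langle\phi_q^{\beta,a},\phi_p^{\beta,a}\rangle$ factors over the modes, and the modes outside $J$ contribute $1$. Hence $u_J(\beta)=u_J(\beta_J)$. The inner product vanishes unless $q$ lies in the cell of $p$, and otherwise its absolute value is at most $\rho^{-\beta(J)/2}$. Thus, for every $I\supseteq J$,

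$$|u_J(\gamma)|\le\rho^{-\gamma(J)/2}\sqrt{s_I}\,M_I^{*\gamma,a}(p).$$

Multiply the expansion by $c_\beta$ and sum. By Eq. (8), $x_p$ keeps the coefficient $1$, and $\sum_\beta c_\beta u_J(\beta)=\sum_\gamma c^J_\gamma u_J(\gamma)$. The claim follows. ∎

The next lemma shows that on a thin set the smallest radii are small in aggregate.

**Lemma 5.** *Let $M$ be a budget, and suppose that $|z_p|\le R_{P,a}(p;M)$ for all $p,P,a$. Then every thin set $S$ satisfies*

$$\|\mathcal Z_S\|_F\le C_d\Lambda\Big(\psi_0(M)+\rho^{d^2/2}\sum_{I\ne\emptyset}\psi_I(M)\Big).$$

*Proof.* Assume $\zeta:=\|\mathcal Z_S\|_F>0$. Let $w(p)=z_p^2/\zeta^2$ on $S$ and $w=0$ elsewhere. Draw $p\sim w$ and an independent uniform seed $a$. Abbreviate

$$w_K=w(T_K(p)),\qquad n_K=\frac{w_K}{w(p)}\ge1,\qquad B^\beta=B^{\beta,a}(p),$$

$$V_0=\sum_\beta\frac{M_0^{\beta,a}(p)}{\sqrt{w(B^\beta)}},\qquad V_I=\sum_\beta\frac{M_I^{\beta,a}(p)\sqrt{w_I}}{w(B^\beta\cap T_I(p))}.$$

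*Step 1: a typical position.* We claim that the following statements hold together with positive probability.

(a) $n_K\le s_K$ for all $K$.

(b) $n_Kn_{K'}\le A\,n_{K\cup K'}\,n_{K\cap K'}$ for all $K,K'$.

(c) The inequality of Lemma 3 holds for all $\beta$.

(d) $V_\iota\le A\Lambda\psi_\iota(M)$ for every type $\iota$.

Statement (a) is trivial for $K=\emptyset$. Otherwise a $K$-slice $T$ contains at most $s_K/A$ points of $S$. Its points of weight below $w(T)/s_K$ therefore weigh at most $w(T)/A$ in total. So (a) fails with probability at most $2^d/A$.

For (b), fix a $(K\cup K')$-slice $T$ of positive weight. Its $(K\cap K')$-slices form a rectangular array whose rows are $K$-slices and whose columns are $K'$-slices. The contribution of $T$ to the expectation of $w_Kw_{K'}/(w_{K\cup K'}w_{K\cap K'})$ is at most

$$\sum_{\text{rows}}\ \sum_{\text{columns}}\frac{w(\text{row})\,w(\text{column})}{w(T)}=w(T).$$

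The expectation is thus at most $1$. By Markov's inequality, (b) fails with probability at most $4^d/A$.

By Eq. (5), statement (c) fails with probability at most $\Lambda2^d\eta\le1/4$.

For (d), fix $\beta$ and $a$. The expectation over $p$ of the corresponding term of $V_0$ is $\sum_B\sqrt{w(B)}\,\tau_B$, summed over cells. For $V_I$ it is at most $\sum_T\sqrt{w(T)}\,\tau_T$, summed over $I$-slices. Here $\tau_B$ and $\tau_T$ are the sums of the associated groups. By Cauchy–Schwarz, each expression is at most $(\sum\tau^2)^{1/2}$. Summing over $\beta$, averaging over $a$ and using Cauchy–Schwarz again gives $\mathbb EV_\iota\le\Lambda\psi_\iota(M)$. So (d) fails with probability at most $2^d/A$.

The four failure probabilities sum to at most $3/4$. Fix $p$ and $a$ satisfying (a)–(d), with $w(p)>0$.

*Step 2: its profile.* Let

$$P=\{\beta\in\mathbb Z_{\ge0}^d:\ \rho^{\beta(K)}\le s_K/n_K\text{ for all }K\}.$$

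This is a profile because $1\le n_K\le s_K$. By (c),

$$w(B^\beta)\le2^dw(p)\qquad\text{for all }\beta\in P. \tag{10}$$

Hence the first sum in Eq. (9) is at most $2^{3d/2}\sqrt{w(p)}\,V_0$.

*Step 3: the terms that survive cancellation.* Suppose $J\ne\emptyset$ and $c^J_\gamma\ne0$. Then $\gamma\in P$, so

$$\lambda(K):=\frac{s_K}{n_K\,\rho^{\gamma(K)}}\ge1\qquad\text{for all }K.$$

Every $i\in J$ lies in some set $K_i$ with $\lambda(K_i)<\rho^d$. Otherwise all the constraints of $P$ that involve $i$ would hold at every point occurring in Eq. (7). Membership of those points in $P$ would then not depend on coordinate $i$, and the terms of Eq. (7) would cancel in pairs.

By (b),

$$\lambda(K\cup K')\le\lambda(K\cup K')\,\lambda(K\cap K')\le A\,\lambda(K)\,\lambda(K').$$

The set $I=\bigcup_{i\in J}K_i$ therefore contains $J$ and satisfies $\lambda(I)\le A^d\rho^{d^2}$. Since $\gamma$ is supported in $J$, we have $\rho^{-\gamma(J)}s_I=\lambda(I)\,w_I/w(p)$. Together with Eq. (10), this gives

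$$\rho^{-\gamma(J)/2}\sqrt{s_I}\,M_I^{\gamma,a}(p)\le2^dA^{d/2}\rho^{d^2/2}\sqrt{w(p)}\cdot\frac{M_I^{\gamma,a}(p)\sqrt{w_I}}{w(B^\gamma\cap T_I(p))}.$$

The fraction on the right is one term of $V_I$, and each such term is used for at most $2^d$ sets $J$. Substituting in Eq. (9), we obtain

$$\zeta\sqrt{w(p)}=|z_p|\le C_d\sqrt{w(p)}\Big(V_0+\rho^{d^2/2}\sum_{I\ne\emptyset}V_I\Big).$$

Divide by $\sqrt{w(p)}$ and apply (d). ∎

### 3.3 Stability of the Measurements

The theorem of Kashin, Garnaev and Gluskin [9] bounds the $\ell_2$ norm by the $\ell_1$ norm on the kernel of a suitable matrix. The following theorem is its counterpart for Kronecker products, with noise included.

**Theorem 1 (Stability).** *Let the $U_i$ be graded and let Eq. (5) hold. Then every tensor $\mathcal Z$ satisfies*

$$\|\mathcal Z\|_F\le C_d\Lambda\Big(\|\Phi\mathcal Z\|_F+\rho^{d^2/2}\sum_{I\ne\emptyset}\frac{\|\mathcal Z\|_{[I]}}{\sqrt{s_I}}\Big). \tag{11}$$

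*Proof.* Apply Lemma 4 with $\mathcal X=\mathcal Z$ and $\mathcal E=-\Phi\mathcal Z$. Then $\mathcal Y=0$, so $|z_p|\le R_{P,a}(p;M^*)$ for all $p,P,a$. Lemma 2 with $b_I=s_I/A$ provides a thin set $S$ and bounds $\|\mathcal Z_{S^c}\|_F$. Lemma 5 bounds $\|\mathcal Z_S\|_F$. ∎

Note that $\|\mathcal Z\|_{[I]}\le\sqrt{k_I}\,\|\mathcal Z\|_F$ when the support of $\mathcal Z$ satisfies Eq. (3). If $s_i\ge C_d\Lambda^2\rho^{d^2}k_i$ for all $i$, the sum in Eq. (11) can be absorbed on the left. We then have $\|\mathcal Z\|_F\le C_d\Lambda\|\Phi\mathcal Z\|_F$ for all such tensors. Taking $\rho=2$ makes every loss polylogarithmic. Taking $\rho$ to be a small power of $\max_ik_i$ makes $\Lambda$ a constant, at the price of a small power of $\max_i k_i$ in the number of rows.

### 3.4 Recovery in the Presence of Noise

From now on $\rho=2$.

#### 3.4.1 One-Pass Recovery

The decoder does not know $M^*$. It builds a substitute by raising variables until the estimates of each entry become consistent. A position has $f:=2^d\Lambda D^d$ variables, and they lie in distinct groups. To *raise $p$ by $\delta$* means to increase each of them by $\sqrt{\tau_G^2+\delta}-\tau_G$, where $G$ is its group. This adds exactly $f\delta$ to $\sum_G\tau_G^2$.

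**Theorem 2 (One-pass recovery).** *Let $\mathcal Y$ be given by Eq. (2), and compute $\mathcal W$ as follows. Start with $M=0$ and put $\delta_0=\|\mathcal Y\|_F^2/(Ns_{[d]})$. Visit the positions in any order. Raise the current position $p$ by the least $\delta_p\in\{\delta_0,2\delta_0,4\delta_0,\dots\}$ for which the intervals*

$$\big[g_{P,a}(p)-R_{P,a}(p;M),\ g_{P,a}(p)+R_{P,a}(p;M)\big],$$

*over all $P$ and $a$, have a common point after the raise. Take such a point as entry $p$ of $\mathcal W$. Then every thin set $S$ satisfies*

$$\|(\mathcal X-\mathcal W)_S\|_F\le L\,\Gamma,\qquad\Gamma:=\|\mathcal E\|_F+\sum_{I\ne\emptyset}\frac{\|\mathcal X\|_{[I]}}{\sqrt{s_I}},$$

*where $L=C_d\Lambda^2D^d\ge1$. Each position requires $O(\ln(fNs_{[d]}))$ trial values of $\delta$.*

*Proof.* Once $\delta\ge\Lambda D^d\|\mathcal Y\|_F^2$, the raise makes

$$M_0^{\beta,a}(p)\ge\sqrt\delta\ge|\langle\mathcal Y^{\beta,a},\phi_p^{\beta,a}\rangle|$$

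for all $\beta,a$. Then $0$ lies in every interval. This bounds the number of trials.

Let $\hat M$ be the final budget, and let $M^*$ be the budget of Lemma 4. Denote their vectors of group sums by $\hat\tau$ and $\tau^*$.

Suppose $\delta_p>\delta_0$, so that the trial with $\delta_p/2$ failed. Under $M^*$ all the intervals contain $x_p$. By monotonicity of the radii, some variable $v$ of $p$ was still below $M_v^*$ in the failed trial. Charge $p$ to $v$. Let $G$ be the group of $v$, let $\tau_G$ be its sum just before $p$ is visited, and put $\Delta_p=\sqrt{\tau_G^2+\delta_p/2}-\tau_G$. Then

$$\delta_p/2=\Delta_p\Big(\sqrt{\tau_G^2+\delta_p/2}+\tau_G\Big)\le2\Delta_p\,\hat\tau_G.$$

Before this visit $M_v+\Delta_p<M_v^*$, and the visit increases $M_v$ by at least $\Delta_p$. The numbers $\Delta_p$ charged to $v$ therefore sum to at most $M_v^*$. It follows that

$$\|\hat\tau\|_2^2=f\sum_p\delta_p\le fN\delta_0+4f\sum_G\hat\tau_G\tau_G^*.$$

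By Cauchy–Schwarz, $\|\hat\tau\|_2\le\sqrt{fN\delta_0}+4f\|\tau^*\|_2$.

Lemma 4 gives $\|\tau^*\|_2\le\sqrt{\Lambda D^d}\,\Gamma$. Since $\Phi$ has unit columns, $\|\mathcal Y\|_F\le\|\mathcal X\|_1+\|\mathcal E\|_F$, and so $\sqrt{N\delta_0}\le\Gamma$. Hence $\psi_\iota(M^*+\hat M)\le6f\Gamma$ for every type $\iota$.

Variables never decrease, so for all $p,P,a$,

$$|(\mathcal X-\mathcal W)_p|\le R_{P,a}(p;M^*)+R_{P,a}(p;\hat M)\le R_{P,a}(p;M^*+\hat M).$$

Lemma 5 completes the proof. ∎

#### 3.4.2 Iterative Recovery

Applying Theorem 2 to successive residuals yields the main result.

**Theorem 3 (Iterative recovery).** *Let $1\le k_i\le N_i$ be integers. There are matrices $U_i$ with unit columns, and a number $L$, such that*

$$m_i\le C_d\,k_i(\log_22N)^{O(d^2)},\qquad L\le C_d(\log_22N)^{O(d^2)},$$

*and every $\mathcal X$ can be recovered from Eq. (2) as follows. Put $\mathcal X^0=0$, and for $r=0,1,\dots$ perform these steps.*

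1. *Apply the procedure of Theorem 2 to $\mathcal Y-\Phi\mathcal X^r$, and add $\mathcal X^r$ to its output. Call the sum $\mathcal W$.*
2. *Scan the positions in decreasing order of $|\mathcal W_p|$. Accept a position unless, for some $I\ne\emptyset$, its $I$-slice already contains $2k_I$ accepted positions.*
3. *Put $\mathcal X^{r+1}=\mathcal W_H$, where $H$ is the accepted set.*

*Then, for all $\mathcal X$, all $\mathcal E$ and every $(k_1,\dots,k_d)$-distributed set $S$,*

$$\|\mathcal X-\mathcal X^r\|_F\le C_d\sum_{I\ne\emptyset}\frac{\|\mathcal X_{S^c}\|_{[I]}}{\sqrt{k_I}}+C_dL\|\mathcal E\|_F+2^{-r}\|\mathcal X\|_F.$$

*A round takes $N\,\mathrm{polylog}\,N$ arithmetic operations, comparisons and square roots. Modes with equal $N_i$ and equal $k_i$ may use the same matrix.*

*Proof.* We first choose the parameters. For $Q\ge1$, let $s_i$ be the least power of two with $s_i\ge Qk_i$. Take $\eta=2^{-d-2}/\Lambda$ and $D=\lceil18\eta^{-1}\ln2N\rceil$, and obtain $U_i$ from Lemma 1. Since $\sigma_i+1\le\log_24QN$, the constant of Theorem 2 satisfies $L\le C_d(\log_24QN)^{d^2+3d}$. Thus $Q=C_d(\log_22N)^{2d^2+6d}$, with a sufficiently large constant, ensures

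$$\sqrt Q\ge2AL. \tag{12}$$

The stated bounds on $m_i$ and $L$ follow.

Let $\theta=\sum_{I\ne\emptyset}\|\mathcal X_{S^c}\|_{[I]}/\sqrt{k_I}$. Apply Lemma 2 to $\mathcal X_{S^c}$ with $b_I=k_I$, and let $S'$ be the union of $S$ and the resulting set. Then $S'$ has at most $2k_I$ points in each $I$-slice, and $\|\mathcal X-\mathcal X_{S'}\|_F\le\theta$.

Put $\epsilon_r=\|\mathcal X_{S'}-\mathcal X^r\|_F$. This difference has at most $4k_I$ nonzero entries in each $I$-slice, so

$$\|\mathcal X-\mathcal X^r\|_{[I]}\le2\sqrt{k_I}\,\epsilon_r+\|\mathcal X_{S^c}\|_{[I]}.$$

The set $S'\cup H$ is thin, because $s_I\ge Qk_I\ge4Ak_I$. Theorem 2, applied to $\mathcal X-\mathcal X^r$, now gives

$$\xi:=\|(\mathcal W-\mathcal X_{S'})_{S'\cup H}\|_F\le\theta+L\|\mathcal E\|_F+LQ^{-1/2}\big(2^{d+1}\epsilon_r+\theta\big). \tag{13}$$

Assign each point of $S'\setminus H$ to a slice $T$ that caused its rejection. That slice was already full, so every point of $H\cap T$ carries a value of $|\mathcal W|$ at least as large as those of the points assigned to $T$. Moreover $|H\cap T|\ge|S'\cap T|$, and hence $|(H\setminus S')\cap T|\ge|(S'\setminus H)\cap T|$. Every position lies in at most $2^d$ slices. Therefore

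$$\|\mathcal W_{S'\setminus H}\|_F^2\le2^d\|\mathcal W_{H\setminus S'}\|_F^2\le2^d\xi^2,$$

and

$$\epsilon_{r+1}\le\xi+\|\mathcal X_{S'\setminus H}\|_F\le(2+2^{d/2})\,\xi\le2^{d+1}\xi.$$

By Eqs. (12) and (13),

$$\epsilon_{r+1}\le\tfrac12\epsilon_r+2^{d+1}\big(L\|\mathcal E\|_F+2\theta\big).$$

Since $\epsilon_0\le\|\mathcal X\|_F$ and $\|\mathcal X-\mathcal X^r\|_F\le\epsilon_r+\theta$, the error bound follows.

Finally, $m_i\le N_i\,\mathrm{polylog}\,N$, and there are $\mathrm{polylog}\,N$ blocks. By Lemma 1, mode products compute $\Phi\mathcal X^r$ and all the correlations with the columns $\phi_p^{\beta,a}$ in $N\,\mathrm{polylog}\,N$ operations. Each position involves $\mathrm{polylog}\,N$ variables, intervals and trials. Step 2 requires one sort and a counter for each slice. ∎

Note that the decoder needs to know neither the noise level nor the way in which the support is arranged within the limits of Eq. (3). In the noiseless case it converges geometrically to every tensor with distributed support.

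### 3.5 Tensor Compressibility

We now show that no other matrices can do substantially better.

**Proposition 1.** *Let $U_i\in\mathbb R^{m_i\times N_i}$ be arbitrary.*

1. *If $\Phi$ is injective on the tensors supported on $S$, then $S$ is $(m_1,\dots,m_d)$-distributed.*
2. *Let $I\neq\emptyset$ and suppose $N_i>m_I$ for all $i\in I$. Then there is $\mathcal Z$ with $\Phi\mathcal Z=0$, $\|\mathcal Z\|_F=1$ and*

$$\frac{\|\mathcal Z\|_{[I]}}{\sqrt{m_I}}\le\sqrt2,\qquad\frac{\|\mathcal Z\|_{[K]}}{\sqrt{m_K}}\le\sqrt{\frac2{\min_im_i}}\quad(K\ne\emptyset,I).$$

*Proof.* The columns of $\Phi$ indexed by one $I$-slice have the same factors in the modes outside $I$. They span a space of dimension at most $m_I$, which proves the first claim.

For the second, choose $m_I+1$ points of one $I$-slice that differ pairwise in every coordinate of $I$. Their columns are dependent, so they support a unit tensor $\mathcal Z$ in the kernel. If $K\supseteq I$, then $\|\mathcal Z\|_{[K]}=\|\mathcal Z\|_1\le\sqrt{2m_I}$. Otherwise the points lie in distinct $K$-slices, and $\|\mathcal Z\|_{[K]}=1$. ∎

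By the first claim, Theorem 3 is optimal up to polylogarithmic factors in each mode separately. It recovers every support that any matrices with $k_1,\dots,k_d$ rows could recover, even matrices chosen for that one support. By the second claim, no term of Eq. (11) can be omitted in general. For $\rho=2$, none can be reduced by more than a polylogarithmic factor.

Two examples with $N_1=\cdots=N_d=n$ show the gain.

- If the support uses each index of each mode at most once, then $k_i=\lceil n^{1/d}\rceil$ suffices. Every mode shrinks from $n$ to $n^{1/d}\,\mathrm{polylog}\,n$.
- If each fiber contains at most $b$ nonzero entries, then an $I$-slice contains at most $bn^{|I|-1}\le(bn^{d-1})^{|I|/d}$ of them. Hence $k_i=\lceil(bn^{d-1})^{1/d}\rceil$ suffices.

In both cases the total number of measurements is within a polylogarithmic factor of the largest possible support size, and one matrix $U$ serves all modes. Such a common matrix is required when the $d$-th moment tensor of a random vector $x$ is estimated from samples of $Ux$. Theorem 3 thus gives Frobenius error bounds for the covariance sketching problem of [6], and for its analogues of every order.

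## 4 Conclusion

For tensors of any fixed order, the dimension count on slices determines, up to polylogarithmic factors, what mode-wise measurements can recover stably. Graded matrices attain this limit for all tensors simultaneously and under adversarial noise, and each round of reconstruction takes nearly linear time. Fast reconstruction therefore does not require the polynomial loss in compression incurred by the methods of [1] on distributed tensors.

The result has limitations. The logarithmic factors make it asymptotic: their exponent is $O(d^2)$ for the rows and the noise, and exponential in $d$ for the running time. We prove the lower half of a restricted isometry estimate, which is the half that recovery uses, and not the upper half. We have not determined whether independent dense Gaussian factors satisfy an inequality like Eq. (11) when $d\ge3$.

## Appendix

*Proof of Lemma 1.* Fix a level $\beta$. Put $t=s\rho^{-\beta}$ and $\nu=\eta/6$.

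*Expansion.* Choose independent uniform maps $h_a:[n]\to[\lceil15t/\nu\rceil]$ for $a\in[D]$. Given a set $S$ of size $u\le2t$, expose its $uD$ images one at a time. Each repeats an earlier image of the same map with conditional probability at most $2\nu/15$. The probability of at least $\nu uD$ repetitions is therefore at most

$$(2e/15)^{\nu uD}\le e^{-\nu uD}\le(2n)^{-3u}.$$

Since $\sum_{u\ge1}n^u(2n)^{-3u}<1$, some choice of the maps satisfies

$$\mathbb E_a\big(|S|-|h_a(S)|\big)\le\nu|S|\qquad\text{whenever }|S|\le2t. \tag{14}$$

*Isolation.* Let $w$ be a probability vector. Order $[n]$ by decreasing weight and cut it into consecutive sets $S_1,S_2,\dots$ of size $t$, the last possibly smaller. For a given seed, call $j\in S_r$ *lost* if it shares a bucket with an earlier element of $S_1\cup S_r$. Call it *kept* otherwise.

Apply Eq. (14) to the initial segments of $S_1$ and sum by parts. The expected lost weight in $S_1$ is then at most $\nu w(S_1)$. For $r\ge2$, Eq. (14) applied to $S_1\cup S_r$ shows that at most $2\nu t$ elements of $S_r$ are lost on average. Each of them weighs at most $w(S_{r-1})/t$. The total expected lost weight is thus at most $3\nu$.

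A bucket that meets $S_1$ contains exactly one kept element. Any other bucket contains at most one kept element of each $S_r$, so its kept weight is at most $\sum_{r\ge2}w(S_{r-1})/t\le1/t$. The bound of Definition 1 can therefore fail only for a lost element, or for a kept element in a bucket whose lost weight exceeds its kept weight. These elements weigh at most twice the total lost weight. The failure probability is at most $6\nu=\eta$.

*Inner vectors.* Take the Walsh–Hadamard matrix of order $n'$, where $n'$ is the power of two with $n\le n'<2n$. Sample $b=\lceil6\rho^\beta\ln2n\rceil$ of its rows independently and divide by $\sqrt b$. The inner product of two distinct columns is an average of $b$ independent signs, and it depends only on the bitwise sum of their indices. By Hoeffding's inequality, some such product exceeds $\rho^{-\beta/2}$ in absolute value with probability at most $2n\cdot2(2n)^{-3}<1$. Fix a good sample. In each bucket, assign column $r$ to the $r$-th element.

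A block now has $\lceil15t/\nu\rceil\,b=O(s\eta^{-1}\ln2n)$ rows. The restriction of any Walsh–Hadamard row to the first $2^\ell$ columns is a Walsh–Hadamard row of order $2^\ell$. A bucket with $u\ge1$ elements can therefore be processed by the fast transform in $O(u\ln2u+b)$ operations, in either direction. Summing over the buckets completes the proof. ∎
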